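# Workload Tails of Triggered Packet Streams: An Explicit Bound with a Sharp Asymptotic Factor of Two under Light-Tailed Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathrm{M^T/G/1}$ queue, every Poisson arrival is followed by a second customer after an independent random triggering delay. Rahnamania, Mandjes and Ashtiani bounded the stationary workload by the workloads of two classical queues. These bounds ignore the delay, and their tails can differ by an exponentially large factor.

We give an explicit, delay-dependent upper bound on the workload tail that holds at every level, for general delay and service-time distributions. It is Takács' $\mathrm{M/G/1}$ formula evaluated on the one-dimensional distributions of the triggered input. For a fixed service-time distribution satisfying an exponential-moment condition, the bound is accurate to within a constant factor. This holds uniformly over all levels, all delay distributions, and all stable loads above a fixed minimum. The factor is at most $2+o(1)$ as the level grows relative to the mean workload, with the same uniformity, and 2 cannot be improved. Without the exponential-moment condition, we determine the moment generating function at positive arguments to within a factor of 2. For constant delays, we also determine the mean excess over every level to within a factor of 3.

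**Keywords:** Triggered arrivals; Takács' formula; Beneš identity; Stochastic comparison; Uniform tail estimates

## 1. Introduction

A device that follows an alarm with a report, or repeats a packet after an offset, sends its traffic in pairs. The $\mathrm{M^T/G/1}$ queue models a link shared by many such devices [1, 2]. In latency-critical applications, the quantity of interest is a small probability that a packet misses its deadline. The question is how this probability depends on the triggering delay.

For exponential delays and independent service times, a matrix-analytic method is available [2]. For general distributions, Rahnamania, Mandjes and Ashtiani [1] proved that the stationary workload $V$ satisfies

$$V_{\mathrm L}\le_{\rm st}V\le_{\rm st}V_{\mathrm U}. \tag{1}$$

Here $V_{\mathrm L}$ belongs to a queue with two independent Poisson streams, and $V_{\mathrm U}$ to a queue in which each pair arrives as a batch. The bounds become exact for very long and very short delays, respectively, and [1] leaves the intermediate regime open. With light-tailed service, the two tails in (1) decay at different exponential rates. Thus (1) does not determine the order of magnitude of a small deadline-miss probability.

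Related results describe particular limits. In risk theory, delayed claims are known to leave the Lundberg exponent unchanged [6, 7]. This concerns a fixed delay distribution as the level tends to infinity. Many-sources asymptotics give sharp prefactors for a fixed source model in a prescribed scaling [8]. For Hawkes input, domination by a batch queue yields moment bounds [9]. None of these controls the relative error uniformly over the delay distribution.

Our starting point is Takács' formula for the $\mathrm{M/G/1}$ queue [3]. Let $\rho$ be the load, and suppose for the moment that the work arriving in an interval of length $t$ has density $f_t$ on $(0,\infty)$. The formula gives the workload tail as

$$\mathcal T(x)=(1-\rho)\int_0^\infty f_t(x+t)\,dt. \tag{2}$$

For triggered arrivals, $f_t$ is still an explicit compound Poisson density, but (2) is no longer exact. The exact identity of Beneš [4] replaces $1-\rho$ by the probability that the queue is empty just before an interval with input $x+t$. This probability is unknown, and teletraffic analyses usually bound or approximate it by a local condition [5]. We show that, for rare events, the dependence within pairs can cost at most about half of the value $1-\rho$. Table 1 places this result among the earlier ones.

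**Table 1.** Results on the workload distribution of the $\mathrm{M^T/G/1}$ queue.

| Reference | Delay | Service pair | Result |
|---|---|---|---|
| [2] | Exponential | Independent | Matrix-analytic computation |
| [1] | General | Dependent | Bounds that do not depend on the delay |
| This paper | General | Dependent | Explicit delay-dependent upper bound |
| This paper | General | Dependent, light-tailed | Uniform relative accuracy |

The contributions are the following.

- **An explicit upper bound.** For all delay and service-time distributions in the model, $\mathbb P(V>x)\le\mathcal T(x)$ at every level (Theorem 4).
- **Uniform accuracy.** Fix a service-time distribution and a minimum load that satisfy the exponential-moment condition of Assumption 1. Then $\mathbb P(V>x)\ge c\,\mathcal T(x)$ at every level, and $\mathbb P(V>x)\ge(\frac12-\varepsilon)\mathcal T(x)$ once $(1-\rho)x\ge n_0(\varepsilon)$. Neither $c$ nor $n_0$ depends on the delay distribution or on the load. The constant $\frac12$ is optimal (Theorem 5).
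- **Explicit constants without that condition.** A Pollaczek–Khinchine-type formula gives all positive exponential moments to within a factor of 2. For constant delays, $\int_x^\infty\mathcal T$ gives $\mathbb E(V-x)^+$ to within a factor of 3, also for heavy-tailed service with finite variance (Theorem 6).
- **System times.** The tail bounds carry over to both customer classes (Corollary 7).

Section 2 describes the model. Section 3 proves two comparison principles, and Section 4 derives the bounds. Section 5 gives a numerical illustration, and Section 6 concludes. The longer proofs are in the appendices.

## 2. System Model

### 2.1. Arrivals and Workload

Primary customers arrive on $\mathbb R$ as a Poisson process of rate $\lambda$. Each is followed by a secondary customer after a finite delay $Y\ge0$ with distribution function $F$, and we write $\bar F=1-F$. We do not require $\mathbb EY<\infty$.

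The service requirements $(X_{\mathrm P},X_{\mathrm S})$ of a pair are positive, have finite second moments, and may depend on each other. They are independent of $Y$. The triples $(Y,X_{\mathrm P},X_{\mathrm S})$ are i.i.d. marks of the primary arrivals, so the pairs form a Poisson process $\Pi$.

A single FCFS server works at unit rate, and

$$\rho=\lambda\,\mathbb E[X_{\mathrm P}+X_{\mathrm S}]<1,\qquad \delta:=1-\rho .$$

Let $Z(s,t]$ be the work arriving in $(s,t]$ minus $t-s$, and put $Z(t)=Z(0,t]$. The stationary workload is $V(t)=\sup_{s\le t}Z(s,t]$, and $V=V(0)$. As for every stationary ergodic stream of customers with load $\rho<1$, we have $\mathbb P(V=0)=\delta$.

### 2.2. The Net Input

The expected numbers of pairs that place only the primary, only the secondary, or both customers in $(0,t]$ are $\lambda\int_0^t\bar F$, $\lambda\int_0^t\bar F$ and $\lambda\int_0^tF$. Hence $Z(t)+t$ is compound Poisson, and

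$$K(t,\theta):=\log\mathbb Ee^{\theta Z(t)}=\int_0^t\kappa_{F(s)}(\theta)\,ds, \tag{3}$$

where $\kappa_p=(1-p)\kappa_0+p\kappa_1$ and

$$\kappa_0(\theta)=\lambda\mathbb E[e^{\theta X_{\mathrm P}}+e^{\theta X_{\mathrm S}}-2]-\theta,\qquad \kappa_1(\theta)=\lambda\mathbb E[e^{\theta(X_{\mathrm P}+X_{\mathrm S})}-1]-\theta .$$

These are the exponents of the lower and upper queues in (1). For $z\ge0$, let

$$j_p(z)=\lambda(1-p)\big[\mathbb P(X_{\mathrm P}>z)+\mathbb P(X_{\mathrm S}>z)\big]+\lambda p\,\mathbb P(X_{\mathrm P}+X_{\mathrm S}>z),$$

and let $j_p(z)=0$ for $z<0$. The form of (2) that needs no densities is

$$\mathcal T(x):=\delta\int_0^\infty\mathbb E\,j_{F(t)}\big(x-Z(t)\big)\,dt,\qquad x\ge0. \tag{4}$$

Its agreement with (2) is shown in Section 4.1.

### 2.3. Standard Tools

We use the following facts about a Poisson process $\Pi$ with intensity $\nu$; see [13].

- *Harris' inequality.* Two bounded functionals that increase when points are added have nonnegative covariance.
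- *Mecke's formula.* For $f\ge0$, $\mathbb E\sum_{q\in\Pi}f(q,\Pi)=\int\mathbb Ef(q,\Pi\cup\{q\})\,\nu(dq)$.
- *Interpolation.* For finite intensities $(1-s)\nu+s\tilde\nu$ and bounded $\Phi$, the derivative of $\mathbb E_s\Phi$ in $s$ is $\mathbb E_s\int[\Phi(\Pi\cup\{q\})-\Phi(\Pi)]\,(\tilde\nu-\nu)(dq)$.

We also use the Berry–Esseen theorem [14] for a compound Poisson variable with Lévy measure $m$. Its Kolmogorov distance to the normal law with the same mean and variance is at most $C\int z^3dm\,/(\int z^2dm)^{3/2}$.

Finally, the function $r\mapsto Z(-r,t]+V(-r)$ is continuous and tends to $-\infty$. Its slope is $-1$ while $V(-r)=0$ and zero otherwise. A change of variables gives Beneš' identity [4]: for measurable $h\ge0$ and $t,u\ge0$,

$$\int_{-\infty}^{Z(-u,t]+V(-u)}h(y)\,dy=\int_u^\infty \mathbf 1_{\{V(-r)=0\}}\,h\big(Z(-r,t]\big)\,dr. \tag{5}$$

Taking $t=u=0$ and using stationarity, we obtain

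$$\mathbb E\int_{-\infty}^{V}h(y)\,dy=\int_0^\infty\mathbb E\big[\mathbf 1_{\{V(0)=0\}}\,h(Z(t))\big]\,dt. \tag{6}$$

## 3. Comparison Principles

### 3.1. An Auxiliary Process with Independent Increments

Let $\tilde Z$ start at zero, decrease at unit rate, and jump according to an inhomogeneous Poisson process. At time $t$, jumps distributed as $X_{\mathrm P}$ and as $X_{\mathrm S}$ each occur at rate $\lambda\bar F(t)$. Jumps distributed as $X_{\mathrm P}+X_{\mathrm S}$ occur at rate $\lambda F(t)$.

By Section 2.2, $\tilde Z(t)$ has the law of $Z(t)$ for every $t$. Splitting each combined jump into its two parts writes $\tilde Z(t)+t$ as a sum of two homogeneous compound Poisson processes. Therefore $\tilde Z(t)/t\to-\delta$ almost surely.

The following comparison is in the spirit of the Slepian inequality for infinitely divisible vectors due to Samorodnitsky and Taqqu [10].

**Lemma 1.** $V\le_{\rm st}\sup_{t\ge0}\tilde Z(t)$.

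*Proof.* Fix $x\ge0$ and $T<\infty$. Read the arrivals backward from time zero, over lags $t\in[0,T]$. Each of the two cumulative inputs is a Poisson sum of step functions. Given $(Y,X_{\mathrm P},X_{\mathrm S})=(y,a,b)$, the following functions occur with intensity $\lambda\,du$.

- For the triggered input, with intensity $\nu$: $a\mathbf 1_{\{t\ge u\}}$ for $0<u<y$, and $b\mathbf 1_{\{t\ge u\}}+a\mathbf 1_{\{t\ge u+y\}}$ for $u>0$.
- For the auxiliary input, with intensity $\tilde\nu$: each of $a\mathbf 1_{\{t\ge u\}}$ and $b\mathbf 1_{\{t\ge u\}}$ for $0<u<y$, and $(a+b)\mathbf 1_{\{t\ge u\}}$ for $u>y$.

Only $u\le T$ matters, so both intensities are finite. For a cumulative input $A$, let $\Phi$ indicate that $A(t)-t>x$ for some $t\le T$.

Adding a step function can change $\Phi$ only when $\Phi=0$. In that case put

$$\tau_z=\sup\{t\le T:A(t)-t+z>x\},\qquad \sup\emptyset=0 .$$

The values of $u$ that change $\Phi$ have total length

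$$\min(y,\tau_a)+\max(\tau_b,\tau_{a+b}-y)$$

under $\nu$, and total length

$$\min(y,\tau_a)+\min(y,\tau_b)+(\tau_{a+b}-y)^+$$

under $\tilde\nu$. The second is at least the first, because $\tau_b=\min(y,\tau_b)+(\tau_b-y)^+$ and $\tau_b\le\tau_{a+b}$. By the interpolation formula, $\mathbb E\Phi$ does not decrease from $\nu$ to $\tilde\nu$. Now let $T\to\infty$. ∎

### 3.2. Emptiness before an Interval of High Input

The factor 2 comes from the following inequality.

**Lemma 2.** If $g\ge0$ is convex on $[0,\infty)$ and $g(0)=0$, then $2a\,g(b)\le\int_0^{a+b}g(w)\,dw$ for all $a,b>0$.

*Proof.* We may assume $g(b)>0$. A supporting line at $b$ then has slope $m>0$ and vanishes at a point of $[0,b)$. The triangle beneath it, from that point to $a+b$, has area $(g(b)+ma)^2/(2m)\ge2a\,g(b)$. ∎

For $\theta>0$ with $\kappa_1(\theta)<\infty$, define $d\mathbb P_{t,\theta}=e^{\theta Z(t)-K(t,\theta)}d\mathbb P$. Under $\mathbb P_{t,\theta}$, the pairs still form a Poisson process. The intensity of a pair that brings work $w$ into $(0,t]$ is multiplied by $e^{\theta w}$.

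For $0<u\le\infty$, let

$$E_u=\{Z(-s,0]\le0\text{ for all finite }s\in[0,u]\}.$$

Thus $E_\infty=\{V(0)=0\}$.

**Lemma 3.** With $C_0=2\sqrt\lambda\,(\|X_{\mathrm P}\|_2+\|X_{\mathrm S}\|_2)$,

$$\frac12\Big(\delta-\frac{\kappa_{F(t+u)}(\theta)}{\theta}\Big)\le\mathbb P_{t,\theta}(E_u)\le\mathbb P(E_u)\le\delta+\frac{C_0}{\sqrt u}.$$

*Proof.* Tilting adds an independent Poisson process of pairs, which gives the middle inequality.

An added pair brings work into $(-u,0]$ only if its primary lies there and its secondary lies in $(0,t]$. Its delay is then at most $t+u$. With $p=F(t+u)$, these added primaries can be embedded in a homogeneous compound Poisson stream of load

$$\rho'=p\lambda\,\mathbb E[X_{\mathrm P}(e^{\theta X_{\mathrm S}}-1)].$$

Superposing this stream on the original one gives a stationary ergodic input of load $\rho+\rho'$. Hence $\mathbb P_{t,\theta}(E_u)\ge\delta-\rho'$.

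Put $g(w)=e^{\theta w}-1$. By Lemma 2,

$$\delta+\frac{\kappa_p(\theta)}\theta=(1-p)\lambda\,\mathbb E\Big[\int_0^{X_{\mathrm P}}\!g+\int_0^{X_{\mathrm S}}\!g\Big]+p\lambda\,\mathbb E\int_0^{X_{\mathrm P}+X_{\mathrm S}}\!g\ \ge\ 2\rho',$$

which proves the first inequality.

For the last one, take $u<\infty$ and start the queue empty at time zero. It is empty at time $s\le u$ with probability $\mathbb P(E_s)\ge\mathbb P(E_u)$. Its total idle time up to $u$ is $\sup_{s\le u}(-Z(s))$. Each customer class separately forms a compound Poisson stream, so Doob's inequality bounds the mean of this supremum by $\delta u+C_0\sqrt u$. ∎

## 4. Workload and System-Time Tail Bounds

### 4.1. The Upper Bound

**Theorem 4.** For every delay distribution and every $x\ge0$,

$$\mathbb P(V>x)\le\mathcal T(x).$$

*Proof.* Let $N$ count the jumps of $\tilde Z$ from $(-\infty,x]$ to $(x,\infty)$. It is finite almost surely. Mecke's formula and the equality of one-dimensional laws give $\delta\,\mathbb EN=\mathcal T(x)$.

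After each such jump, $\tilde Z$ returns to $x$ continuously. Restarted at time $t$, it is the auxiliary process for the delay $(Y-t)^+$. Apply Lemma 1 to that delay, at level zero. It shows that the restarted process never exceeds its starting point with probability at most $\delta$.

The strong Markov property therefore gives $\mathbb P(N=k)\le\delta\,\mathbb P(N\ge k)$ for $k\ge1$. Summing over $k$ and using Lemma 1 again,

$$\mathbb P(V>x)\le\mathbb P(N\ge1)\le\delta\,\mathbb EN. \qquad ∎$$

The number $N$ also counts the downcrossings of $x$, which occur at unit speed. Consequently,

$$\mathcal T(x)\,dx=\delta\int_0^\infty\mathbb P(Z(t)\in dx)\,dt\qquad\text{on }(0,\infty). \tag{7}$$

This is (2) when densities exist. For unit packets, counting downcrossings gives $\mathcal T(x)=\delta\sum_{k>x}\mathbb P(Z(k-x)=x)$.

If $F\equiv1$ or $F\equiv0$ is substituted in (3) and (4), then $\tilde Z$ is a Lévy process and $\mathbb P(N\ge1)=\delta\,\mathbb EN$. In these two cases $\mathcal T$ is exactly the tail of $V_{\mathrm U}$ and of $V_{\mathrm L}$, respectively.

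### 4.2. Uniform Accuracy under Light-Tailed Service

**Assumption 1.** The numbers $\bar\theta>0$ and $\lambda_0>0$ satisfy

$$\mathbb Ee^{\bar\theta(X_{\mathrm P}+X_{\mathrm S})}<\infty,\qquad \lambda_0\,\mathbb E[e^{\bar\theta X_{\mathrm P}}+e^{\bar\theta X_{\mathrm S}}-2]>\bar\theta .$$

For bounded packet sizes, every $\lambda_0>0$ admits such a $\bar\theta$. For any service pair with a finite exponential moment, the assumption holds once the load at rate $\lambda_0$ is close enough to one.

**Theorem 5.** Fix the law of $(X_{\mathrm P},X_{\mathrm S})$ and numbers $\bar\theta,\lambda_0$ satisfying Assumption 1. There are $c>0$ and, for each $\varepsilon>0$, a number $n_0(\varepsilon)$ with the following property. For every stable rate $\lambda\ge\lambda_0$ and every delay distribution,

$$c\,\mathcal T(x)\le\mathbb P(V>x)\le\mathcal T(x)\qquad\text{for all }x\ge0, \tag{8}$$

and

$$\Big(\frac12-\varepsilon\Big)\mathcal T(x)\le\mathbb P(V>x)\le\mathcal T(x)\qquad\text{for all }x\ge\frac{n_0(\varepsilon)}{1-\rho}. \tag{9}$$

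The number $\frac12$ cannot be replaced by a larger one, even when $X_{\mathrm P}=X_{\mathrm S}=1$.

*Proof.* See Appendices A and B. ∎

By (1), the mean workload has order $1/(1-\rho)$. So (9) applies at all levels above a fixed multiple of the mean. The delay distribution may have atoms or several time scales, and it may vary with both $x$ and $\rho$. In particular, the theorem covers delays comparable to the clearing time of the queue.

### 4.3. Explicit Constants for General Service Times

For $\theta>0$, define

$$\Psi(\theta)=(1-\rho)\,\theta\int_0^\infty e^{K(t,\theta)}\,dt\in(0,\infty].$$

For $F\equiv1$ and $F\equiv0$, this is the Pollaczek–Khinchine transform of $V_{\mathrm U}$ and of $V_{\mathrm L}$.

**Theorem 6.** The following hold without Assumption 1.

(a) For every delay distribution and every $\theta>0$,

$$\tfrac12\Psi(\theta)\le\mathbb Ee^{\theta V}\le\Psi(\theta).$$

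(b) If the delay is constant, then for every $x\ge0$,

$$\frac13\int_x^\infty\mathcal T(z)\,dz\le\mathbb E(V-x)^+\le\int_x^\infty\mathcal T(z)\,dz .$$

*Proof.* If $\kappa_1(\theta)\le0$, then (6) gives

$$\mathbb Ee^{\theta V}=\theta\int_0^\infty\mathbb P_{t,\theta}(E_\infty)\,e^{K(t,\theta)}\,dt. \tag{10}$$

By Lemma 3, the probability in the integrand lies in $[\delta/2,\delta]$.

If $\kappa_1(\theta)\in(0,\infty]$, then $K(t,\theta)\to\infty$ as $t\to\infty$. Since $V\ge Z(-t,0]$, both $\Psi(\theta)$ and $\mathbb Ee^{\theta V}$ are infinite. This proves (a). For (b), see Appendix C. ∎

### 4.4. System Times

Let $S_{\mathrm P}$ and $S_{\mathrm S}$ be the stationary system times of the two classes. Put $\mathcal T(x)=1$ for $x<0$.

**Corollary 7.** For all $x\ge0$,

$$\mathbb P(S_{\mathrm P}>x)\le\mathbb E\,\mathcal T(x-X_{\mathrm P}),\qquad \mathbb P(S_{\mathrm S}>x)\le\mathbb E\,\mathcal T(x-X_{\mathrm P}-X_{\mathrm S}).$$

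In the setting of Theorem 5, also $\mathbb P(S_k>x)\ge c\,\mathbb E\,\mathcal T(x-X_k)$ for $k\in\{\mathrm P,\mathrm S\}$. Here $c$ can be replaced by $\frac12-\varepsilon$ when $(1-\rho)x$ is large, with the same uniformity.

*Proof.* By Mecke's formula, a typical pair is added to an independent stationary queue. As in [1], this gives

$$S_{\mathrm P}\overset d=V+X_{\mathrm P},\qquad V+X_{\mathrm S}\le_{\rm st}S_{\mathrm S}\le_{\rm st}V+X_{\mathrm P}+X_{\mathrm S},$$

with $V$ independent of the pair. Apply Theorem 4 and (8).

For the last assertion, apply (9) on the event $\{X_k\le x-n_0/\delta\}$. In the notation of Appendix A, its complement has probability at most $Ce^{-(1+\beta)\theta_+(x-n_0/\delta)}$. This is $o(\mathbb P(V>x))$ by (A.9). ∎

## 5. Numerical Illustration

We use a simulation reported in [1, Table 2]. There $X_{\mathrm P}=X_{\mathrm S}$ is exponential with mean one, $\rho=0.8$, and the delay is a constant $y$. Assumption 1 holds.

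The positive zero of $\kappa_1$ is $0.1$, and $\kappa_0(0.1)=-1/90$. After time $y$, the auxiliary process evolves as the net input of the batch queue, whose workload tail is $0.8e^{-x/10}$. As $x\to\infty$,

$$\mathcal T(x)\sim0.8\,e^{-y/90-x/10},\qquad \mathbb E\,\mathcal T(x-X_{\mathrm P})\sim\tfrac89\,e^{-y/90-x/10}.$$

Table 2 uses this leading term. Its last column is the simulated tail probability divided by the formula, at the simulated percentile.

**Table 2.** The 99th percentile of the primary system time.

| $y$ | Interval from (1) | From half the formula | Simulation [1] | From the formula | Ratio |
|---|---|---|---|---|---|
| 1 | [23.03, 44.87] | 37.83 | 44.44 | 44.76 | 0.97 |
| 5 | [23.03, 44.87] | 37.39 | 42.90 | 44.32 | 0.87 |
| 20 | [23.03, 44.87] | 35.72 | 39.80 | 42.65 | 0.75 |

All three ratios lie in $[\frac12,1]$. At $x=39.80$, the two system-time tails obtained from (1) differ by a factor of about 48. The table is an illustration only, since we have not computed $n_0$.

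## 6. Conclusion

Takács' formula bounds the workload tail of the $\mathrm{M^T/G/1}$ queue from above for every triggering-delay distribution. Under Assumption 1, it overestimates rare-event probabilities by a factor of at most $2+o(1)$, uniformly over delay distributions and stable rates $\lambda\ge\lambda_0$. To this accuracy, a single integral of compound Poisson distributions replaces the infinite-dimensional state of the queue.

The constants $c$ and $n_0$ in Theorem 5 are not explicit. We do not know whether $\mathbb P(V>x)\ge\frac12\mathcal T(x)$ holds at every level and for every service-time distribution.

## Appendix A. Proof of the Bounds in Theorem 5

The proof combines Lemma 3 with exponential tilting in the manner of Bahadur and Ranga Rao [11]. The error estimate in Step 5 follows the idea of Pickands' double-sum method [12].

Constants $c,C>0$ depend only on the service law, $\bar\theta$ and $\lambda_0$, and $\asymp$ denotes equality up to such constants. Put

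$$n=\delta x,\qquad u=n^{1/4}\delta^{-2}.$$

Fix $\ell\ge1$ and $\epsilon\in(0,1)$. Terms $o(1)$ refer to $n\to\infty$. They may depend on $\ell$ and $\epsilon$, but are uniform in all other parameters.

### Step 1: The relevant interval lengths

Let $\theta_{\mathrm L}$ and $\theta_{\mathrm U}$ be the positive zeros of $\kappa_0$ and $\kappa_1$. By Assumption 1, there is a fixed $\beta>0$ with $(1+\beta)^2\theta_{\mathrm L}<\bar\theta$ for all stable $\lambda\ge\lambda_0$. Put

$$\theta_-=\theta_{\mathrm U}/2,\qquad\theta_+=(1+\beta)\theta_{\mathrm L}.$$

We have $\kappa_p(0)=0$ and $\kappa_p'(0)=-\delta$, and $\kappa_p''\asymp1$ on $[0,\bar\theta/(1+\beta)]$. Hence $\theta_\pm\asymp\delta$, and

$$\kappa_p(\theta_-)\le-c\delta^2,\qquad\kappa_p(\theta_+)\ge c\delta^2. \tag{A.1}$$

On $[\theta_-,\theta_+]$ we also have $|\kappa_p|\le C\delta^2$, $|\kappa_p'|\le C\delta$, and

$$\partial_p\kappa_p=\lambda\mathbb E[(e^{\theta X_{\mathrm P}}-1)(e^{\theta X_{\mathrm S}}-1)]\ge c\delta^2 .$$

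Define

$$I(t)=\max_{\theta_-\le\theta\le\theta_+}\{\theta x-K(t,\theta)\},$$

and let $\theta(t)$ be the maximizer. Then $I$ is Lipschitz, with $I'(t)=-\kappa_{F(t)}(\theta(t))$ almost everywhere. Moreover, $I(t)\ge c\delta^2t$ and $I_*:=\min_t I(t)\le\theta_+x\le Cn$.

For $t\le cn\delta^{-2}$ we have $\partial_\theta K<x$, so $\theta(t)=\theta_+$. Since $\partial_\theta^2K\asymp t$ and $|\partial_t\partial_\theta K|\le C\delta$, the function $\theta(\cdot)$ has Lipschitz constant at most $C\delta^3/n$.

Let $R=\{t:I(t)\le I_*+3\log n\}$. We claim that, for large $n$,

$$|\kappa_{F(s)}(\theta(t))|\le\delta^2n^{-1/4}\qquad\text{if }t\in R\text{ and }|s-t|\le2u. \tag{A.2}$$

Suppose that $\kappa_{F(t+2u)}(\theta(t))>\delta^2n^{-1/4}$. By the monotonicity of $F$ and the Lipschitz bound, $I'\le-\frac12\delta^2n^{-1/4}$ on $[t+2u,\,t+cn^{3/4}\delta^{-2}]$. At the right endpoint, $I$ lies below $I(t)$ by at least $cn^{1/2}-Cn^{1/4}$. This contradicts $t\in R$.

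Suppose instead that $\kappa_{F(t-2u)}(\theta(t))<-\delta^2n^{-1/4}$. Then $\theta(t)\ne\theta_+$, so $t\ge cn\delta^{-2}$. The same argument now applies to the left of $t$. This proves (A.2).

For $t\in R$, (A.1) and (A.2) show that $\theta(t)$ is an interior maximizer. With $v(t)=\partial_\theta^2K(t,\theta(t))$, it follows that

$$\mathbb E_{t,\theta(t)}Z(t)=x,\qquad v(t)\asymp t\asymp n\delta^{-2},\qquad F(t+2u)-F(t-2u)=o(1). \tag{A.3}$$

We shall compare both $\mathcal T(x)$ and $\mathbb P(V>x)$ with

$$J=\delta\int_R\frac{e^{-I(t)}}{\sqrt{2\pi v(t)}}\,dt\ \ge\ cn^{-1/2}e^{-I_*}. \tag{A.4}$$

The inequality follows by integrating over an interval of length $\delta^{-2}$ next to a minimizer of $I$.

### Step 2: A local estimate

Averaging over the interval length lets us treat lattice and nonlattice service times together.

For $w\in\{0,u\}$, let $Q_w(s)$ be the work brought into $(0,s]$ by pairs whose primary is not in $(-w,0]$. Under $\mathbb P_{s,\theta}$ it is compound Poisson, with Lévy measure

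$$e^{\theta z}\big[m_1\mathbb P(X_{\mathrm P}\in dz)+m_2\mathbb P(X_{\mathrm S}\in dz)+m_3\mathbb P(X_{\mathrm P}+X_{\mathrm S}\in dz)\big],$$

where $m_1=\lambda\int_0^s\bar F$, $m_2=\lambda\int_w^{w+s}\bar F$ and $m_3=\lambda\int_0^sF$.

For $\theta\in[\theta_-,\theta_+]$, its second and third cumulants have order $s$. The Berry–Esseen error is therefore at most $Cs^{-1/2}$, and so is the probability of any unit interval. For $g\ge0$, put $\|g\|=\sum_{k\in\mathbb Z}\sup_{[k,k+1]}g$. Then

$$\sup_y\mathbb E_{s,\theta}\,g(Q_w(s)+y)\le C\|g\|\,s^{-1/2}. \tag{A.5}$$

Now take $t\in R$, $\theta=\theta(t)$ and $\mu=\mathbb E_{t,\theta}Q_w(t)$. Suppose that $\|g\|$ and $\delta\int|z|g(z)\,dz$ are bounded by a constant, which may depend on $\epsilon$. We claim that, uniformly for $|y|\le n^{1/4}/\delta$,

$$\frac1\ell\int_0^\ell\mathbb E_{t+\zeta,\theta}\,g\big(Q_w(t+\zeta)-\mu-\zeta+y\big)\,d\zeta=\frac{(1+O(1/\ell))\int g+o(1)}{\sqrt{2\pi v(t)}}, \tag{A.6}$$

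where the constant in $O(1/\ell)$ does not depend on $\epsilon$.

Let $\Delta_i=m_i(t+\zeta)-m_i(t)$. For $i=1,2$, the monotonicity of $\bar F$ gives $\Delta_i\le\min(\lambda\ell,\ell m_i(t)/t)$. By (A.3), $\Delta_3\le\lambda\ell F(t-u)+o(1)$, while $m_3(t)\ge\lambda uF(t-u)$. In all three cases,

$$\Delta_i=o\big(\sqrt{1+m_i(t)}\big).$$

Two Poisson laws with means $m$ and $m+\Delta$ have total variation distance at most $C\Delta/\sqrt{1+m}$. From the compound Poisson laws at $t$ and at $t+\zeta$, split off a common independent summand with coefficients $m_i(t)/2$. That summand satisfies (A.5), and the two remainders are $o(1)$ apart in total variation. So we may replace the law at $t+\zeta$ by the law at $t$, with error $o(t^{-1/2})$.

The left side of (A.6) then becomes $\mathbb E_{t,\theta}G(Q_w(t)-\mu+y)$, where $G(z)=\ell^{-1}\int_0^\ell g(z-\zeta)\,d\zeta$. The total variation of $G$ is at most $2\int g/\ell$. Replacing $Q_w(t)$ by a normal variable therefore costs at most $C\int g/(\ell\sqrt t)$.

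That normal variable has variance $v(t)-O(w)=(1+o(1))v(t)$, and $\int|z-y|G(z)\,dz=o(\sqrt{v(t)})$. We may thus replace its density by its value at the mean, which proves (A.6).

### Step 3: An upper estimate for $\mathcal T$

Let $f(s)$ be the integrand in (4), and put $\bar f(t)=\ell^{-1}\int_0^\ell f(t+\zeta)\,d\zeta$. Then

$$\mathcal T(x)\le\delta\int_0^\ell f+\delta\int_0^\infty\bar f .$$

For $\theta\in[\theta_-,\theta_+]$, the functions $g(z)=e^{-\theta z}j_p(-z)$ are bounded by $Ce^{-c|z|}$. Tilting by $\theta(s)$ and using (A.5), we get for all $x\ge0$

$$f(s)\le Ce^{-I(s)}s^{-1/2}. \tag{A.7}$$

Outside $R$, we have $I(t)-I_*\ge\max(3\log n,\,c\delta^2t-Cn)$. Also, $[0,\ell]$ is disjoint from $R$ for large $n$. Hence $\delta\int_0^\ell f$ and $\delta\int_{R^c}\bar f$ are $O_\ell(n^{-5/2}e^{-I_*})$, which is $o(J)$.

For $t\in R$, tilt $f(t+\zeta)$ by $\theta=\theta(t)$. By (A.2) and (A.3),

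$$K(t+\zeta,\theta)=K(t,\theta)+o(1),\qquad j_{F(t+\zeta)}\le j_{F(t)}+o(1)\,j_1 .$$

Furthermore, $\int e^{\theta z}j_{F(t)}(z)\,dz=1+\kappa_{F(t)}(\theta)/\theta=1+o(1)$. Applying (A.6) with $w=0$ and $y=0$ yields

$$\mathcal T(x)\le\big(1+C/\ell+o(1)\big)J. \tag{A.8}$$

### Step 4: A lower estimate from the recent past

Put $h=\epsilon/\delta$. By (6),

$$\mathbb P(V>x)\ge\frac1h\int_x^{x+h}\mathbb P(V>z)\,dz\ge P_1-P_2,$$

where

$$P_1=\frac1h\int_0^\infty\mathbb P\big(E_u,\ x<Z(s)\le x+h\big)\,ds,\qquad P_2=\frac1h\int_0^\infty\mathbb P\big(E_u\setminus E_\infty,\ Z(s)>x\big)\,ds .$$

Fix $t\in R$ and $\theta=\theta(t)$. Let $W(s)$ be the work brought into $(0,s]$ by pairs whose primary lies in $(-u,0]$. By (A.3),

$$Z(t+\zeta)-x=\big(Q_u(t+\zeta)-\mu-\zeta\big)+\big(W(t+\zeta)-\mathbb E_{t,\theta}W(t)\big).$$

The pairs contributing to $Q_u$ have no arrival in $(-u,0]$. Therefore $Q_u$ is independent of $(E_u,W)$ under each tilted law. We need three further facts.

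First, Lemma 3 and (A.2) give $\mathbb P_{t,\theta}(E_u)\ge(\frac12-o(1))\delta$.

Second, $W(t)$ is concentrated on $E_u$. Split it according to whether the primary lies in $(-1,0]$ or in one of the blocks $(-2^{k+1},-2^k]$ with $1\le2^k<u$. The contribution of block $k$ has variance at most $C2^k$. It is independent of $E_{2^k}$, which contains $E_u$. Minkowski's inequality and Lemma 3 give, in $L^2(\mathbb P_{t,\theta})$,

$$\big\|\mathbf 1_{E_u}\big(W(t)-\mathbb E_{t,\theta}W(t)\big)\big\|_2\le C+C\sum_k\big((\delta+2^{-k/2})2^k\big)^{1/2}\le C\sqrt{\delta u}.$$

Consequently,

$$\mathbb P_{t,\theta}\big(E_u,\ |W(t)-\mathbb E_{t,\theta}W(t)|>n^{1/4}/\delta\big)\le C\delta n^{-1/4}.$$

Third, for every measurable $\phi\ge0$ and $\zeta\in[0,\ell]$,

$$\mathbb E_{t+\zeta,\theta}\big[\mathbf 1_{E_u}\phi(W(t+\zeta))\big]\ge(1-o(1))\,\mathbb E_{t,\theta}\big[\mathbf 1_{E_u}\phi(W(t))\big].$$

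Indeed, the two expectations differ only through pairs with primary in $(-u,0]$ and secondary in $(t,t+\zeta]$. Their tilted mean number is at most $C\ell\,[F(t+u+\ell)-F(t)]=o(1)$. On the left, restrict to the event that there are none. On the right, deleting them leaves $W(t)$ unchanged and can only increase $\mathbf 1_{E_u}$.

Now average the integrand of $P_1$ over $s\in[t,t+\ell]$ and tilt by $\theta$. Use the third fact, and then apply (A.6) conditionally on $W(t)$, with $w=u$ and

$$g(z)=h^{-1}e^{-\theta z}\mathbf 1_{(0,h]}(z).$$

Here $\int g\ge e^{-C\epsilon}$. Using the first two facts and integrating over $t\in R$, we obtain

$$P_1\ge\Big(\tfrac12e^{-C\epsilon}(1-C/\ell)-o(1)\Big)J .$$

### Step 5: The remote past is negligible

Let $M=\sup_{r\ge u}Z(-r,s]$. On the event in $P_2$ we have $M>x$. Harris' inequality and the bound $\mathbb P(E_u)\le C\delta$ give

$$\mathbb P(E_u\setminus E_\infty,\ Z(s)>x)\le C\delta\,\mathbb P(Z(s)>x,\ M>x).$$

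By (5),

$$\mathbf 1_{\{M>x\}}\le\delta\int_u^\infty\mathbf 1_{\{V(-r)=0\}}\mathbf 1_{\{Z(-r,s]>x-1/\delta\}}\,dr .$$

A second use of Harris' inequality supplies a factor $\mathbb P(V(-r)=0)=\delta$. Thus

$$P_2\le\frac{C\delta^4}{\epsilon}\int_0^\infty\!\!\int_u^\infty\mathbb P\big(Z(s)>x,\ Z(-r,s]>x-1/\delta\big)\,dr\,ds .$$

Apply the exponential Markov inequality to $\frac12\theta(s)Z(s)+\frac12\theta(s+r)Z(-r,s]$. For a given pair, let $a$ be $\theta(s)$ times its work in $(0,s]$, and let $b$ be $\theta(s+r)$ times its work in $(-r,s]$. In the Poisson exponential formula, use

$$e^{(a+b)/2}-1=\tfrac12(e^a-1)+\tfrac12(e^b-1)-\tfrac12(e^{a/2}-e^{b/2})^2 .$$

Pairs with secondary in $(-r,0]$ have $a=0$ and $b\ge\theta_-X_{\mathrm S}$. The last square therefore has integral at least $c\delta^2r$, and the probability above is at most

$$C\exp\big\{-\tfrac12I(s)-\tfrac12I(s+r)-c\delta^2r\big\}.$$

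Since $I(s+r)\ge I_*$ and $I(s)-I_*\ge(c\delta^2s-Cn)^+$, we conclude that

$$P_2\le C\epsilon^{-1}n\,e^{-cn^{1/4}}e^{-I_*}=o(J).$$

### Step 6: Completion of the proof

Combine (A.8) with Steps 4 and 5. Choosing $\ell$ large, $\epsilon$ small, and then $n$ large proves (9). Together with (A.4), these steps also show that

$$\mathbb P(V>x)\ge cn^{-1/2}e^{-\theta_+x}\qquad\text{for all large }n. \tag{A.9}$$

It remains to prove (8) for bounded $n$. There, (A.9) and the monotonicity of the tail give $\mathbb P(V>x)\ge c$. By (A.7),

$$\mathcal T(x)\le C\delta\int_0^\infty e^{-c\delta^2s}s^{-1/2}ds\le C .$$

This proves (8). ∎

## Appendix B. Optimality of the Constant in Theorem 5

Take $X_{\mathrm P}=X_{\mathrm S}=1$ and a constant delay $y$. Let $\theta_{\mathrm U}>0$ solve $\lambda(e^{2\theta}-1)=\theta$. Then $\theta_{\mathrm U}\sim\delta$ as $\delta\downarrow0$.

For $t\ge y$, the arrivals in $(-y,0]$ under $\mathbb P_{t,\theta}$ form a Poisson process of rate $\lambda(1+e^\theta)$. So $\chi(y,\theta):=\mathbb P_{t,\theta}(E_y)$ does not depend on $t\ge y$, and it decreases in $\theta$. Moreover,

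$$\lim_{y\to\infty}\chi(y,\theta)=\big(\delta-\lambda(e^\theta-1)\big)^+ .$$

At $\theta=\theta_{\mathrm U}$, this limit is $(\frac12+o(1))\delta$ as $\delta\downarrow0$.

Given $\gamma>\frac12$, we can therefore fix $\delta$, some $\theta'<\theta_{\mathrm U}$, and $y$ such that $\chi(y,\theta')<\gamma\delta$. As $\theta\uparrow\theta_{\mathrm U}$ we have $\Psi(\theta)\to\infty$, while the range $t<y$ makes a bounded contribution to (10). Hence

$$\limsup_{\theta\uparrow\theta_{\mathrm U}}\frac{\mathbb Ee^{\theta V}}{\Psi(\theta)}\le\frac{\chi(y,\theta')}{\delta}<\gamma .$$

In the same limit, the contribution of $\{Z(t)\le0\}$ to $\Psi(\theta)$ is at most $2\Psi(\theta_{\mathrm U}/2)<\infty$. By (7), it follows that $\Psi(\theta)=\theta\int_0^\infty e^{\theta x}\mathcal T(x)\,dx+O(1)$.

If $\mathbb P(V>x)\ge\gamma\mathcal T(x)$ held for all large $x$, the ratio above would have lower limit at least $\gamma$. So $\mathbb P(V>x)<\gamma\mathcal T(x)$ for arbitrarily large $x$. ∎

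## Appendix C. Proof of Theorem 6(b)

The upper bound follows from Theorem 4, with equality when the delay is zero. Let the delay be $y>0$.

We first show that, for $t\ge y$,

$$\mathbb P(V(0)=0,\ Z(t)>x)\ge\delta\,\mathbb P(Z(t)>x)-\lambda\mathbb E\big[X_{\mathrm P}\mathbf 1_{\{x-X_{\mathrm S}<Z(t)\le x\}}\big], \tag{C.1}$$

where the service pair is independent of $Z(t)$.

Put $H=\mathbf 1_{\{Z(t)>x\}}$ and take $0<s<y$. The idle time in $(-s,0]$ equals $V(0)-V(-s)-Z(-s,0]$. After division by $s$, it converges almost surely to $\mathbf 1_{\{V(0)=0\}}$ as $s\downarrow0$. By Mecke's formula, $-\mathbb E[Z(-s,0]H]$ is $s$ times the right side of (C.1). It therefore suffices to prove

$$\mathbb E[V(-s)H]\le\mathbb E[V(0)H].$$

Both expectations are finite by (1). By stationarity, the left side equals $\mathbb E[V(0)\mathbf 1_{\{Z(s,s+t]>x\}}]$.

Consider the pairs whose primary arrives by time zero. Those with primary in $(s-y,0]$ contribute the same amount $\xi$ to $Z(t)$ and to $Z(s,s+t]$. Those with primary in $(-y,s-y]$ contribute only to $Z(t)$. The others contribute to neither.

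Resample the second group independently in $Z(t)$, and call the result $Z'$. Both $Z'$ and $Z(s,s+t]$ equal $\xi$ plus a variable independent of $(V(0),\xi)$. These two added variables have the same law, because the sums do. Hence the left side equals $\mathbb E[V(0)\mathbf 1_{\{Z'>x\}}]$. Harris' inequality, applied to the second group conditionally on all other pairs and after truncating $V(0)$, bounds this by $\mathbb E[V(0)H]$. This proves (C.1).

Now put $\Lambda(z)=\int_y^\infty\mathbb P(Z(t)>z)\,dt$. After time $y$, the process $\tilde Z$ evolves as the net input of the batch queue. Applying (6) to that queue gives

$$\delta\Lambda(z)=\mathbb E(Z(y)+V_{\mathrm U}-z)^+,\qquad z\in\mathbb R,$$

with independent summands. Thus $\Lambda$ is finite, decreasing and convex.

The Pollaczek–Khinchine formula gives

$$\mathbb E(V_{\mathrm U}-z)^+=\delta(-z)^++\lambda\,\mathbb E\int_0^{X_{\mathrm P}+X_{\mathrm S}}(V_{\mathrm U}+w-z)^+dw .$$

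With $g(w)=\Lambda(x-w)-\Lambda(x)$, this identity and Lemma 2 imply

$$\delta\Lambda(x)\ge\lambda\,\mathbb E\int_0^{X_{\mathrm P}+X_{\mathrm S}}g(w)\,dw\ge2\lambda\,\mathbb E[X_{\mathrm P}\,g(X_{\mathrm S})].$$

Integrating (C.1) over $t\ge y$ and using (6), we obtain $\mathbb E(V-x)^+\ge\frac12\delta\Lambda(x)$.

For $t<y$, the variable $Z(t)$ has the same law as the net input of the lower queue. By (6) for that queue, and by (1),

$$\delta\int_0^y\mathbb P(Z(t)>x)\,dt\le\mathbb E(V_{\mathrm L}-x)^+\le\mathbb E(V-x)^+ .$$

Adding the two ranges and using (7) gives $\int_x^\infty\mathcal T(z)\,dz\le3\,\mathbb E(V-x)^+$. ∎
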